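\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\def\qed{\hfill $\diamond$\medskip}

\begin{document}

\title{On Invariant Measures for a Class of non-Markovian Processes:\\ A Short Proof of Y\"uksel's Existence Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Y\"uksel proved that a recursion driven by a stationary source has an invariant probability measure, on the space of source histories and states, if the state is tight on average and one of four conditions holds: the state space is finite, the state space is uniformly discrete, the update rule is continuous in the state, or the update rule is quasi-continuous and the source has a continuous transition kernel. We prove the four results by one short argument that uses no convergence of measures. Its tools are the theorems of Dini, Hahn--Banach and Daniell--Stone, applied to test functions that may be discontinuous in the state wherever the update rule is. The continuity assumption on the source is not needed.
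\end{abstract}

\section{Introduction}

Let $\{X_k, k\in\mathbb{Z}_+\}$ be a stationary source with values in $\mathbb{X}$, and let it drive the recursion
\begin{equation}\label{update}
S_{k+1}=F(X_k,S_k),
\end{equation}
where $F:\mathbb{X}\times\mathbb{S}\to\mathbb{S}$ is Borel and $S_0\sim\kappa$ is independent of the source. The state $S_k$ need not be Markov. It becomes a Markov chain when the whole past $X_{(-\infty,k]}$ of the source is attached to it, as in Hairer \cite{Hairer}. Following Y\"uksel \cite{Yuksel}, we call the system \emph{stochastically stable} if this chain has an invariant probability measure.

Feedback quantizers are a basic example, and their stability was studied by Gersho \cite{Gersho}, Kieffer \cite{Kieffer}, and Kieffer and Dunham \cite{KD}. The main result of \cite{Yuksel}, stated there as Theorems 2.2--2.5, derives stochastic stability from the condition
\begin{equation}\label{tight}
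\lim_{M\to\infty}\ \limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}P(|S_k|\ge M)=0
\end{equation}
in four settings: $\mathbb{S}$ is finite; $\mathbb{S}\subset\mathbb{R}$ is uniformly discrete; $\mathbb{S}=\mathbb{R}^n$ and $F$ is continuous in the state; or $F$ is continuous off a closed set that the process approaches with small probability, and the source has a continuous transition kernel.

The proofs in \cite{Yuksel} extract a limit of the expected occupation measures and then show that it is invariant. The first uses setwise compactness. The next two use the compactness theorem for the $w$-$s$ topology \cite{Schal,Balder}. The last uses weak compactness, the portmanteau theorem, the Tietze extension theorem and two convergence theorems of Serfozo \cite{Serfozo}. Related existence results, also based on compactness, are known for stochastic recursions \cite{AK} and for continuous random dynamical systems \cite{Crauel}. For discontinuous dynamics, the arguments known to us have two further steps: one shows that the limit does not charge the discontinuities, and then justifies passing to the limit in a discontinuous integrand. See \cite[Section 7.3]{HL} and \cite{Attali04,Attali26} for Markov chains and semigroups, and \cite{Kryzhevich} for deterministic maps.

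Our proof has neither the extraction nor these two steps. We take as test functions all bounded Borel functions that are \emph{continuous in the state wherever $F$ is}. The transition operator maps bounded continuous functions into this class, however irregular $F$ and the source may be. Staying away from the discontinuities of $F$ is then a form of tightness, and one application of Dini's theorem handles it together with (\ref{tight}). It follows that any linear functional on this class that is dominated by the upper time average is an invariant probability measure.

The tools are classical. Constructing invariant measures from generalized limits goes back at least to Oxtoby and Ulam \cite{OU}; see \cite{Lyubich} for a Hahn--Banach proof of the Krylov--Bogoliubov theorem and \cite{NT} for Markov operator cocycles. The Daniell--Dini argument for functions continuous in the state comes from the theory of stable convergence and random measures; see Jacod and M\'emin \cite{JM}, Crauel \cite{Crauel} and Liu \cite{Liu}. That is the closest earlier work. For $F$ continuous in the state, our lemma is its basic estimate, and the saving is that no compactness theory has to be built on it. Our contribution is the larger class of test functions, with which the same few lines also settle the discontinuous case.

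Section \ref{secStab} contains the complete proof and recovers the four theorems. Sections \ref{secAMS} and \ref{secApp} give two brief consequences, for asymptotic mean stationarity and for quantization. The Appendix states the three textbook theorems on which the proof rests.

\section{Stochastic stability under a stationary source}\label{secStab}

We allow $\mathbb{X}$ and $\mathbb{S}$ to be any Borel subsets of complete separable metric spaces, and write $d$ for a product metric on $\mathbb{X}\times\mathbb{S}$. Extend the source to a two-sided stationary process, still independent of $S_0$, and put
\[
Z_k=X_{(-\infty,k]},\qquad Y_k=(Z_k,S_k)\in\mathbb{Y}:=\mathbb{X}^{\mathbb{Z}_-}\times\mathbb{S}.
\]
All the $Z_k$ have the same law $\pi$. For a history $z$, let $z_0$ be its latest entry and let $zx$ be the history obtained by appending $x$. Fix any version $q(z,dx)$ of the conditional law of $X_1$ given $Z_0=z$, and for bounded Borel $f$ on $\mathbb{Y}$ define
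\begin{equation}\label{kernel}
\mathbb{P}f(z,s)=\int_{\mathbb{X}} f\big(zx,F(z_0,s)\big)\,q(z,dx).
\end{equation}
The pair $(S_0,Z_k)$ determines $Y_0,\dots,Y_k$, and given this pair $X_{k+1}$ has law $q(Z_k,\cdot)$, by stationarity and independence. Hence $\{Y_k\}$ is a Markov chain with kernel $\mathbb{P}$.

We work with the upper time average
\[
p(f)=\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}E[f(Y_k)],
\]
which is monotone and sublinear in $f$. For all bounded Borel $f=f(z,s)$ and $g=g(z)$,
\begin{equation}\label{props}
p(\mathbb{P}f-f)=0,\qquad p(g)=\int g\,d\pi.
\end{equation}
The first identity holds because $E[\mathbb{P}f(Y_k)]=E[f(Y_{k+1})]$, so that the sum telescopes. The second holds because $Z_k\sim\pi$.

\subsection{Existence of an invariant probability measure}

Let $D$ be the set of pairs $(x,s)$ such that $F(x,\cdot)$ is discontinuous at $s$. Put $\rho(x,s)=\min\{1,d((x,s),D)\}$, with $\rho\equiv1$ if $D$ is empty. The function $\rho$ is continuous and vanishes on $D$.

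\begin{assumption}\label{asm}
For every $\epsilon>0$ there are a compact set $K\subset\mathbb{S}$ and a number $\delta>0$ such that
\[
\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}P\big(S_k\notin K\ \text{ or }\ \rho(X_k,S_k)\le\delta\big)\le\epsilon.
\]
\end{assumption}

Let $\mathcal{C}$ be the set of bounded Borel functions $f$ on $\mathbb{Y}$ such that $f(z,\cdot)$ is continuous at $s$ whenever $(z_0,s)\notin D$. It is a vector space, it is closed under pointwise maxima and minima, and it contains all bounded continuous functions.

\begin{lemma}\label{lem}
Under Assumption \ref{asm}, if $f_n\in\mathcal{C}$ and $f_n\downarrow0$ pointwise, then $p(f_n)\to0$.
\end{lemma}

\noindent\textbf{Proof.} We may assume $f_1\le1$. Given $\epsilon\in(0,1)$, take $K$ and $\delta$ from Assumption \ref{asm} and set
\[
G=\{(z,s): s\in K,\ \rho(z_0,s)>\delta\},\qquad g_n(z)=\sup_{s\in K}f_n(z,s)1_G(z,s).
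\]
For each $z$, the functions $f_n(z,\cdot)$ are continuous on the compact set $\{s\in K:\rho(z_0,s)\ge\delta\}$, so $g_n(z)\downarrow0$ by Dini's theorem. The section of $G$ at $z$ is an open subset of $K$ on which $f_n(z,\cdot)$ is continuous. The supremum can therefore be taken over a fixed countable dense subset of $K$, and $g_n$ is Borel. Since $f_n\le g_n+1_{G^c}$, (\ref{props}) gives
\[
0\le p(f_n)\le\int g_n\,d\pi+\epsilon.
\]
The integral tends to $0$ by dominated convergence, and $\epsilon$ is arbitrary. \qed

\begin{theorem}\label{main}
Under Assumption \ref{asm}, the system (\ref{update}) is stochastically stable. More precisely, $\mathbb{P}$ has an invariant probability measure $v$, with first marginal $\pi$, such that $\int f\,dv\le p(f)$ for all $f\in\mathcal{C}$.
\end{theorem}

\noindent\textbf{Proof.} By the Hahn--Banach theorem there is a linear functional $L\le p$ on $\mathcal{C}$. It is positive because $p(f)\le0$ for $f\le0$, and $L(1)=1$ because $p(\pm1)=\pm1$. By Lemma \ref{lem}, $L(f_n)\to0$ whenever $f_n\downarrow0$ in $\mathcal{C}$. The Daniell--Stone theorem thus gives a probability measure $v$ on $\sigma(\mathcal{C})$, which is the Borel $\sigma$-field of $\mathbb{Y}$, with $\int f\,dv=L(f)$ on $\mathcal{C}$.

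Let $f$ be bounded and continuous. By (\ref{kernel}) and dominated convergence, $\mathbb{P}f(z,\cdot)$ is continuous wherever $F(z_0,\cdot)$ is. So $\mathbb{P}f\in\mathcal{C}$, and
\[
\int(\mathbb{P}f-f)\,dv\le p(\mathbb{P}f-f)=0.
\]
Replacing $f$ by $-f$ gives equality, and hence $v\mathbb{P}=v$. In the same way, $L(\pm g)\le\pm\int g\,d\pi$ for bounded Borel $g=g(z)$ identifies the first marginal. \qed

\subsection{The finite, countable, continuous and quasi-continuous cases}

Parts (i)--(iv) below contain Theorems 2.2--2.5 of \cite{Yuksel}, respectively.

\begin{corollary}\label{cor}
Let $\mathbb{S}$ be a closed subset of $\mathbb{R}^n$. The system (\ref{update}) is stochastically stable in each of the following cases.
\begin{itemize}
\item[(i)] $\mathbb{S}$ is finite.
\item[(ii)] $\mathbb{S}$ is uniformly discrete and (\ref{tight}) holds.
\item[(iii)] $F(x,\cdot)$ is continuous for every $x$ and (\ref{tight}) holds.
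\item[(iv)] Condition (\ref{tight}) holds, $F$ is continuous off a closed set $D'\subset\mathbb{X}\times\mathbb{S}$, and there is $C<\infty$ such that for all $k,z,s$ and all $\epsilon>0$,
\[
P\Big(d\big((X_{k+1},S_{k+1}),D'\big)<\epsilon\ \Big|\ Z_k=z,\ S_k=s\Big)\le C\epsilon.
\]
\end{itemize}
\end{corollary}

\noindent\textbf{Proof.} In case (i), (\ref{tight}) is automatic. In all cases it supplies the compact set $K=\{s\in\mathbb{S}:|s|\le M\}$ for Assumption \ref{asm}. In (i)--(iii), $D$ is empty and any $\delta<1$ will do. In (iv), $D\subset D'$, so $P(\rho(X_k,S_k)\le\delta)\le2C\delta$ for $k\ge1$ and $\delta<1$, and a small $\delta$ will do. \qed

\begin{remark}
Theorem 2.5 of \cite{Yuksel} also requires $q(z,\cdot)$ to depend continuously on $z$: weakly if $\mathbb{X}$ is compact, and setwise otherwise (Assumption 2.4 there). Part (iv) shows that this requirement can be dropped.
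\end{remark}

\begin{remark}
Closedness of $\mathbb{S}$ is automatic in Theorems 2.2--2.4 of \cite{Yuksel}. It is tacit in Theorem 2.5, whose proof needs (\ref{tight}) to give tightness in $\mathbb{S}$, and that theorem would be false without it. Indeed, take a constant source, $\mathbb{S}=\{2^{-j}:j\ge0\}$ and $F(x,s)=s/2$. No state is ever revisited, so there is no invariant probability measure. Adding the state $0$, with $F(x,0)=1$, makes $\mathbb{S}$ compact and still leaves no invariant probability measure. Thus neither half of Assumption \ref{asm} can be omitted.
\end{remark}

\section{Asymptotic mean stationarity}\label{secAMS}

The process $\{Y_k\}$ is \emph{asymptotically mean stationary} (AMS) if the averages of the laws of $Y_{[k,\infty)}$ over $0\le k<N$ converge setwise to a probability measure \cite{GK}. The property then passes to $\{(X_k,S_k)\}$. For discrete $\mathbb{S}$ it follows at once from the inequality in Theorem \ref{main}. This is case (i) below, which is close to results of \cite{KR,KD}. Case (ii) is \cite[Theorem 3.3]{Yuksel}, proved by the standard domination argument of \cite{GK}.

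\begin{theorem}
Suppose that either (i) every point of $\mathbb{S}$ is isolated and Assumption \ref{asm} holds, or (ii) $\pi\times\kappa\ll v$ for some invariant probability measure $v$. Then $\frac1N\sum_{k<N}h(Y_{[k,\infty)})$ converges almost surely for every bounded Borel $h$, and $\{Y_k\}$ is AMS.
\end{theorem}

\noindent\textbf{Proof.} In case (i), take $v$ from Theorem \ref{main}. Let $A$ be the shift-invariant set of paths along which the averages of $h$ converge, and let $u(y)$ be the probability of $A$ for the chain started at $y$. Birkhoff's ergodic theorem gives $u=1$ $v$-almost everywhere. By the Markov property and the invariance of $A$,
\[
E[u(Y_k)]=P(Y_{[0,\infty)}\in A)\qquad\text{for every }k.
\]
In case (i), $\mathcal{C}$ contains every bounded Borel function, so this probability equals $p(u)\ge\int u\,dv=1$. In case (ii), it equals $\int u\,d(\pi\times\kappa)=1$.

Taking $h$ to be an indicator and using bounded convergence, we see that the averaged laws converge setwise. A setwise limit of a sequence of probability measures is a probability measure, by Nikodym's theorem \cite[Section 4.6]{Bogachev}. \qed

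\section{An application in quantization}\label{secApp}

We illustrate Theorem \ref{main} with a source whose kernel need have no continuity in the past and no density. Let $\mathbb{X}=\mathbb{S}=\mathbb{R}$ and consider $\Delta$-modulation with a leaky integrator,
\begin{equation}\label{leaky}
S_{k+1}=aS_k+Q(X_k-aS_k),\qquad S_0=0,\quad |a|<1,
\end{equation}
where $Q$ is bounded and has a finite set $T$ of discontinuities.

\begin{theorem}
If the source is stationary and $q(z,\cdot)$ has no atoms for $\pi$-almost every $z$, then (\ref{leaky}) is stochastically stable.
\end{theorem}

\noindent\textbf{Proof.} The state stays in the compact set $\{|s|\le\|Q\|_\infty/(1-|a|)\}$. With the Euclidean metric, $\rho(x,s)\le\delta<1$ implies $|x-as-t|\le2\delta$ for some $t\in T$. For $k\ge1$, $S_k$ is a function of $Z_{k-1}$, and conditioning on $Z_{k-1}$ gives
\[
P\big(\rho(X_k,S_k)\le\delta\big)\le|T|\int\sup_{r\in\mathbb{Q}}q\big(z,[r-3\delta,r+3\delta]\big)\,\pi(dz).
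\]
A continuous distribution function is uniformly continuous, so the right side tends to $0$ with $\delta$ by dominated convergence. Assumption \ref{asm} follows. \qed

\section{Conclusion}

The four existence theorems of \cite{Yuksel} follow from one condition: on average, the state stays in compact sets and away from the discontinuities of the update rule. With test functions that share those discontinuities, the proof reduces to one estimate and one telescoping sum. The argument does not address uniqueness or ergodicity, which need further assumptions.

\appendix

\section{Classical theorems used in the proof}

\begin{theorem}[Dini \cite{Dudley}]
If continuous real functions on a compact space decrease pointwise to $0$, then they converge to $0$ uniformly.
\end{theorem}

\begin{theorem}[Hahn--Banach \cite{Bogachev}]
Let $p$ be a real-valued function on a real vector space with $p(f+g)\le p(f)+p(g)$ and $p(cf)=cp(f)$ for $c\ge0$. Then there is a linear functional $L$ with $L\le p$.
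\end{theorem}

\begin{theorem}[Daniell--Stone {\cite[Theorem 4.5.2]{Dudley}}]
Let $\mathcal{C}$ be a vector space of real functions on a set, containing the constants and closed under pointwise maxima and minima. Let $L$ be a positive linear functional on $\mathcal{C}$ such that $L(1)=1$ and $L(f_n)\to0$ whenever $f_n\downarrow0$ pointwise in $\mathcal{C}$. Then there is a probability measure $v$ on $\sigma(\mathcal{C})$ with $L(f)=\int f\,dv$ for all $f\in\mathcal{C}$.
\end{theorem}

\end{document}
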